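# The Best Voronoi Codebook for Two Expected Persistence Diagrams: Sharp Wasserstein Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Voronoi histogram vectorizes an Expected Persistence Diagram (EPD) by recording its mass in the cells of a codebook. Zhang and Ting bound the distance between two histograms from below in terms of the Wasserstein distance minus a quantization error. For $k$ codewords and bounded densities, this error is at least of order $k^{-1/2}$. They leave optimal codebooks open.

We determine the worst-case performance of the best codebook for a pair of normalized EPDs on a unit square. The codewords may depend on both EPDs and may lie anywhere near the square. At small 1-Wasserstein distance $W$, the $\ell_1$ distance that can be guaranteed has exact order $\min\{W,kW^{3/2}\}$. The error term can therefore be lowered to order $k^{-2}$, and no further. If the total length of the cell boundaries, which governs stability, is limited to $L\in[\sqrt k,2k]$, the exact order is $\min\{W,\sqrt{kL}\,W^{3/2}\}$. We also obtain exact orders for pairs with a smooth difference, and for $W_p$ with $p\ge1$, $p\neq3/2$.

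## 1 Introduction

A Persistence Diagram records the births and deaths of topological features as points of the half-plane $\Omega=\{(b,d):d>b\}$. Averaging the diagrams of random subsamples gives the Expected Persistence Diagram (EPD) [2], which becomes a probability measure after normalization.

Zhang and Ting [1] represent such a measure $\mu$ by the histogram $\Phi(\mu,C)=(\mu(V(c)))_{c\in C}$ over the Voronoi cells of a codebook $C$. Their representation, Vrep, concatenates several such histograms. With $\hat\mu=\sum_{c\in C}\mu(V(c))\delta_c$, they prove
$$
\|\Phi(\mu,C)-\Phi(\nu,C)\|_1\ \ge\ \frac{W_1(\mu,\nu)-W_1(\mu,\hat\mu)-W_1(\nu,\hat\nu)}{\operatorname{diam}C}. \tag{1}
$$
If $\mu$ has a bounded density, then $k$ discs whose radius is a small multiple of $k^{-1/2}$ contain at most half of its mass. Hence $W_1(\mu,\hat\mu)$ is at least of order $k^{-1/2}$ for every codebook. At distance $W$, inequality (1) is vacuous until $k$ is of order $W^{-2}$.

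The limitations listed in [1] include the open problem of optimal or task-adaptive codebooks. We study the most favorable version, in which the codebook is chosen with full knowledge of $\mu$ and $\nu$. Since $\Phi$ is linear, these may be the mean EPDs of two classes. An obstruction in this setting applies to every way of sampling, quantizing or training a codebook.

We make three contributions. (1) We construct explicit smooth pairs at small distance $W$ whose histogram distance is $O(\min\{W,kW^{3/2}\})$ for every codebook of size $k$. (2) We give matching codebooks for all pairs on the square. Thus order $W^{-1/2}$ codewords are necessary and sufficient to guarantee a histogram distance of order $W$. (3) We determine how the answer changes under a stability constraint, under smoothness, and for other Wasserstein orders $p\ne3/2$. All of these bounds match up to constant factors.

## 2 Background

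**Expected Persistence Diagram.** Throughout, $\mu$ and $\nu$ are Borel probability measures on a closed unit square $Q$, and $f=\mu-\nu$. After rescaling, this covers normalized EPDs with bounded support. Conversely, if $Q\subset\Omega$, every such measure is the EPD of a random one-point diagram. We write $\lambda$ for the uniform measure on $Q$. By Kantorovich duality, $W_1(\mu,\nu)$ is the supremum of $\int g\,df$ over 1-Lipschitz functions $g$.

Every pair is called *0-regular*. For an integer $s\ge1$, a pair is *$s$-regular* if $f$ has a density in $C^s(\mathbb R^2)$ whose partial derivatives of order at most $s$ are bounded by 1.

**Voronoi histogram.** Fix $\delta\in(0,1]$. A codebook is a finite nonempty set of points within distance $\delta$ of $Q$. If $Q\subset\Omega$, a small $\delta$ keeps all codewords in $\Omega$. Ties between nearest codewords are broken by any measurable rule, so that
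$$\|\Phi(\mu,C)-\Phi(\nu,C)\|_1=\sum_{c\in C}|f(V(c))|.$$
The variant $\mathrm{Vrep}_d$ of [1] also uses the diagonal $\partial\Omega$ as a site.

**Notation.** We put $\psi_M(x)=M^2\psi(Mx)$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $\delta$, $s$, $p$ and the fixed smooth functions in use.

## 3 Related Work

Codebooks for persistence measures have been chosen by quantization [3], by clustering in ATOL [4], and by sampling [1]. PQMass [5] uses random Voronoi histograms for two-sample testing and proves qualitative consistency. TEMPLE [6] obtains Wasserstein lower bounds from multiscale hat functions, which do not form a Voronoi partition.

A codebook with two codewords measures a half-plane. The exponent $3/2$ for bounded $k$ corresponds to the classical half-plane discrepancy $n^{1/4}$ of $n$ points, due to Beck, Alexander and Matoušek [7, 8, 9]; see also Kolountzakis [10]. We do not claim that exponent as new. The sliced Wasserstein distance averages over half-planes, and in the plane its sharp lower bound is of order $W_1^2$ [11]. Further variants are treated in [12, 13]. Our subject is the joint dependence on the number of cells and their boundary length, which to our knowledge had not been determined.

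We use several standard ideas. Lemma 4.4 combines the Fourier method of [7, 10] with Gallagher's short-interval argument [14]. Its hypothesis bounds the $\mathcal A_j$ distance used in distribution testing [15]. The localization in Lemma 4.6 is the integration by parts behind the Koksma–Hlawka inequality, and Lemma 4.3 uses a van der Corput estimate. Multiscale upper bounds on transport cost appear in [16, 17]. We prove the versions that we need.

## 4 Optimal Codebooks for EPD

We first define the budget of a codebook, then give the obstruction and the matching construction. Proofs are in Appendix A.

### 4.1 Boundary Length and Stability

**Definition 4.1 (Best separation).** Let $\operatorname{len}(C)$ be the length of the union of the cell boundaries in the interior of $Q$. For an integer $k\ge2$ and $\sqrt k\le L\le 2k$, put
$$
B_{k,L}(\mu,\nu)=\sup\big\{\|\Phi(\mu,C)-\Phi(\nu,C)\|_1:\ |C|\le k,\ \operatorname{len}(C)\le L\big\}.
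$$

This range of $k$ and $L$ is assumed from now on. Each $V(c)\cap Q$ is convex and has perimeter at most 4, and each edge borders two cells. So $L=2k$ imposes no constraint. At the other end, if every point of $Q$ is within distance $r$ of $C$, then
$$\operatorname{len}(C)\le2\pi r|C|. \tag{2}$$
Evenly spread codebooks, meaning those with $r=O(k^{-1/2})$, thus have length $O(\sqrt k)$.

The relative Vrep distance $\|\hat\Phi(\mu)-\hat\Phi(\nu)\|_1/\|\hat\Phi(\mu)\|_1$ is an average of histogram distances. Hence $B_{k,L}$ is also its supremum over all concatenations of admissible codebooks.

Boundary length is the right constant for the "Measure Error" in the stability analysis of [1].

**Lemma 4.2 (Stability).** *Let $|C|\le k$, and let $\mu$ have density at most $D$. If $\mu'$ is obtained by moving mass by at most $\Delta$ within the interior of $Q$, then*
$$\|\Phi(\mu,C)-\Phi(\mu',C)\|_1\le D\big(4\Delta\operatorname{len}(C)+6\pi k\Delta^2\big).$$
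*For $\mu=\lambda$, some such perturbation changes the histogram by at least $\Delta\operatorname{len}(C)-O_C(\Delta^2)$ as $\Delta\to0$.*

### 4.2 Two EPDs That No Codebook Separates Well

Fix a nonzero $\eta\in C_c^\infty((1/4,1/2))$ with $\eta\geq0$. Let $q\ge1$ be an integer and let $N\ge q$. Divide $Q$ into $q^2$ equal squares. On the square with center $z$, define
$$
v(x)=aN^{-s-1}\,\eta(qr)\sin(Nr)\,\frac{x-z}{r},\qquad r=|x-z|,
$$
where $a>0$ is a small constant. Put
$$\mu=\lambda,\qquad \nu=(1-\operatorname{div}v)\lambda. \tag{3}$$
The difference is an array of concentric rings of alternating sign. A straight edge can follow a ring only briefly, so it detects little of this difference.

**Lemma 4.3 (Rings).** *For each integer $s\ge0$ there are $a,a_1>0$ such that (3) is an $s$-regular pair with smooth densities in $[1/2,3/2]$ on $Q$, and $W_1(\mu,\nu)\ge a_1N^{-s-1}$. Every codebook of size at most $k$ satisfies*
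$$
\|\Phi(\mu,C)-\Phi(\nu,C)\|_1\lesssim N^{-s-1}\,\frac{k+q\operatorname{len}(C)}{\sqrt{qN}}. \tag{4}
$$
*With the corresponding boundary length, (4) also holds for every partition of $Q$ into $k$ convex sets. It holds for $\mathrm{Vrep}_d$ histograms if $Q\subset\Omega$ and $\operatorname{dist}(Q,\partial\Omega)\ge1/2$.*

### 4.3 Comb Codebooks

The matching codebooks cut small patches into parallel strips, with a separate direction in each patch. We first quantify what $j$ parallel strips can detect.

**Lemma 4.4 (Parallel strips).** *Let $\sigma$ be a finite signed measure on the disc of radius 2 about the origin, and let $\sigma_\theta$ be its projection in the unit direction $\theta$. Suppose that $\sum_i|\sigma_\theta(J_i)|\le G$ for every $\theta$ and every family of at most $j$ disjoint intervals of the form $(b,b']$. Then, for fixed $\psi\in C_c^\infty(\mathbb R^2)$ and all $m\ge1$,*
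$$\|\psi_m*\sigma\|_1\lesssim\big(m+m^{3/2}/j\big)G.$$

An *$(h,j)$-comb at $z$* is a family of at most $j$ disjoint rectangles $J_i\times I$, in some orthonormal coordinates centered at $z$. Here $J_i$ and $I$ are intervals of the form $(b,b']$ contained in $(-2h,2h]$. Let $G_z$ be the supremum of $\sum_i|f(J_i\times I)|$ over these combs. Well-separated combs can be realized together in one Voronoi diagram.

**Lemma 4.5 (Realization).** *Put $A=2000$ and $h_0=\delta/25$. If $0<h\le h_0$, $Aj/h^2\le k$ and $Aj/h\le L$, then*
$$\sum_{z\in h\mathbb Z^2}G_z\le400\,B_{k,L}(\mu,\nu).$$

Choosing the patch size separately at each scale gives the following estimate. This choice is what avoids logarithmic losses.

**Lemma 4.6 (One scale).** *For fixed $\psi\in C_c^\infty(\mathbb R^2)$, every pair $\mu,\nu$ and every $M\ge1$,*
$$
\|\psi_M*f\|_1\lesssim\Big(1+\frac{M^{4/3}}{k^{2/3}}+\frac{M^{3/2}}{\sqrt{kL}}\Big)B_{k,L}(\mu,\nu).
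$$

### 4.4 Dissimilarity of Two EPDs under the Best Codebook

**Theorem 4.7.** *Let $s\ge0$ be an integer, $k\ge2$, $\sqrt k\le L\le2k$, and $0<W\le a_1$. With the infimum taken over $s$-regular pairs on $Q$,*
$$
\inf_{W_1(\mu,\nu)\ge W}B_{k,L}(\mu,\nu)\ \asymp\ W\min\Big\{1,\ \sqrt{kL}\;W^{\frac1{2s+2}}\Big\}.
$$
*In particular, for arbitrary pairs and no length constraint, the order is $\min\{W,kW^{3/2}\}$.*

The next statement puts this in the form of (1).

**Corollary 4.8 (Optimal error term).** *There are $c,K>0$, depending only on $s$ and $\delta$, such that every $s$-regular pair satisfies*
$$B_{k,L}(\mu,\nu)\ge c\big(W_1(\mu,\nu)-K(kL)^{-s-1}\big).$$
*Conversely, suppose that $B_{k,L}\ge c'(W_1-\varepsilon)$ for all $s$-regular pairs, with $c'>0$. Then $\varepsilon\ge c''(kL)^{-s-1}$, where $c''>0$ depends only on $c'$ and $s$.*

| Setting | Order of the error term | Order of $k$ needed at distance $W$ |
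|---|---|---|
| Inequality (1), bounded densities | at least $k^{-1/2}$ | at least $W^{-2}$ |
| Best codebook, $L\asymp\sqrt k$, $s=0$ | $k^{-3/2}$ | $W^{-2/3}$ |
| Best codebook, unconstrained, $s=0$ | $k^{-2}$ | $W^{-1/2}$ |
| Best codebook, unconstrained, $s=1$ | $k^{-4}$ | $W^{-1/4}$ |

**Evenly spread codebooks are suboptimal by a power of $k$ for worst-case separation, even when they are tuned to the pair.** The optimal error requires a boundary length budget of order $k$. By Lemma 4.2, this is the largest possible order of sensitivity for bounded densities.

The benefit of additional codewords also depends on the Wasserstein order.

**Theorem 4.9.** *Let $1\le p<\infty$ with $p\ne3/2$, let $k\ge2$ and $\sqrt k\le L\le2k$, and let $W>0$ be below a small absolute constant. Over all pairs on $Q$,*
$$
\inf_{W_p(\mu,\nu)\ge W}B_{k,L}(\mu,\nu)\asymp\min\big\{W^p,\ \sqrt{kL}\,W^{3/2}\big\}.
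$$

For $p>3/2$ the minimum equals $W^p$. So for $W_2$, two well-chosen codewords give the same worst-case order as any larger number.

## 5 Conclusion

We determined, up to constants, how well a Voronoi histogram chosen for two normalized EPDs on a square can be guaranteed to separate them. The quantization error in (1) can be replaced by a term of order $1/(kL)$, and arrays of rings rule out anything smaller. For $\sqrt k\le L\le 2k$, the dimension $k$ and the sensitivity $L$ enter only through their product. Appendix B lists the limitations.

## References

[1] K. Zhang and K. M. Ting. Voronoi histograms for adaptive vectorization of expected persistence diagrams. arXiv:2607.27126, 2026.

[2] F. Chazal and V. Divol. The density of expected persistence diagrams and its kernel based estimation. *SoCG*, 2018.

[3] V. Divol and T. Lacombe. Estimation and quantization of expected persistence diagrams. *ICML*, 2021.

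[4] M. Royer, F. Chazal, C. Levrard, Y. Umeda and Y. Ike. ATOL: Measure vectorization for automatic topologically-oriented learning. *AISTATS*, 2021.

[5] P. Lemos, S. Sharief, et al. PQMass: Probabilistic assessment of the quality of generative models using probability mass estimation. *ICLR*, 2025.

[6] P. Bagchi, S. Majhi, A. Mitra, G. Shiu and Ž. Virk. TEMPLE: Coarse and uniform local linear embeddings of persistence measures, and which windows detect a difference. arXiv:2612.06154, 2026.

[7] J. Beck. On a problem of K. F. Roth concerning irregularities of point distribution. *Invent. Math.* 74, 1983.

[8] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 1990.

[9] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13, 1995.

[10] M. N. Kolountzakis. The discrepancy of a needle on a checkerboard. *Online J. Anal. Comb.* 3, 2008.

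[11] G. Carlier, A. Figalli, Q. Mérigot and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

[12] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

[13] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

[14] P. X. Gallagher. A large sieve density estimate near $\sigma=1$. *Invent. Math.* 11, 1970.

[15] I. Diakonikolas, D. M. Kane and V. Nikishkin. Testing identity of structured distributions. *SODA*, 2015.

[16] S. Shirdhonkar and D. W. Jacobs. Approximate earth mover's distance in linear time. *CVPR*, 2008.

[17] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.

## Appendix A: Proofs

We abbreviate $B=B_{k,L}(\mu,\nu)$. In a partition of $Q$ into $k$ convex sets, two cells with nonempty interior share at most one segment, and their adjacency graph is planar. Hence there are at most $3k$ interior edges.

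### A.1 Proof of Lemma 4.2

Mass that changes cells starts within distance $\Delta$ of an interior edge. These points cover an area of at most $2\Delta\operatorname{len}(C)+3k\pi\Delta^2$. Each unit of moved mass changes the histogram by at most 2 in $\ell_1$. This gives the upper bound.

For the lower bound, color the cells black or white independently and uniformly. For some coloring, the edges between different colors have total length at least $\operatorname{len}(C)/2$. Along each such edge, omit a length $O_C(\Delta)$ at both ends, and translate the strip of width $\Delta$ on the black side across the edge. The black cells lose a mass of at least $\Delta\operatorname{len}(C)/2-O_C(\Delta^2)$, and the white cells gain the same mass. ∎

### A.2 Proof of Lemma 4.3

**Regularity.** The field $v$ is smooth and compactly supported in the interior of $Q$, so $f=\operatorname{div}v$ has integral zero. On the support of $v$ we have $1/r\le4q\le4N$. Derivatives of $v$ of order $i\le s+1$ are therefore $O(aN^{i-s-1})$. For small $a$, all derivatives of $f$ of orders $0,\dots,s$ are bounded by $1/2$.

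**Wasserstein distance.** On each disc $r\le1/(2q)$ put $g=(\cos(Nr)-\cos(N/(2q)))/N$, and put $g=0$ elsewhere. This function is 1-Lipschitz. With $m=N/q\ge1$,
$$
\int g\,df=-\int\nabla g\cdot v\,dx=2\pi aN^{-s-1}\int\eta(t)\sin^2(mt)\,t\,dt.
$$
The last integral is positive and continuous in $m\ge1$, and it has a positive limit as $m\to\infty$. Hence $W_1\ge a_1N^{-s-1}$.

**Flux through one arc.** Let $\gamma$ be a unit-speed $C^2$ arc of curvature at most 1 in the disc $|x|\le1/2$. Let $\mathbf n$ be its unit normal. In this paragraph put $r=|\gamma|$ and $b=\eta(r)\langle\gamma,\mathbf n\rangle$. We claim that
$$
\Big|\int\frac br\sin(mr)\,dt\Big|\lesssim m^{-1/2}. \tag{5}
$$
Both $b$ and $b'$ are bounded, and $b$ vanishes for $r\le1/4$. The function $y=\langle\gamma,\gamma'\rangle$ satisfies
$$|y|\le1/2,\qquad y'=1+\langle\gamma,\gamma''\rangle\in[1/2,3/2].$$
So the part of the arc where $|y|\le m^{-1/2}$ has length at most $4m^{-1/2}$. At most two subarcs remain. On them, $r'=y/r$ shows that the integrand equals $-\frac{b}{my}(\cos mr)'$. Since $|(b/y)'|\lesssim y^{-2}$, integration by parts bounds their contribution by a constant times
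$$
\frac1m\Big(m^{1/2}+\int_{m^{-1/2}}^\infty y^{-2}\,dy\Big)=2m^{-1/2}.
$$
This proves (5). Dilating by $q\ge1$ does not increase curvature. So the flux of $v$ through an arc of curvature at most 1 inside one of the $q^2$ discs is
$$O\big(N^{-s-1}q^{-1}m^{-1/2}\big)=O\big(N^{-s-1}/\sqrt{qN}\big).$$

**Summation.** An edge of length $\ell$ meets $O(1+q\ell)$ discs. By the divergence theorem, $f(V(c))$ is the sum of the fluxes through the interior edges of $V(c)$. There are at most $3k$ edges, and each belongs to two cells. This proves (4) for every convex partition.

For $\mathrm{Vrep}_d$, each ordinary cell is intersected with a convex region bounded by a parabola with directrix $\partial\Omega$. A line meets a parabola at most twice, so the boundaries in $Q$ consist of $O(k)$ segments and parabolic arcs. Each meets a disc in boundedly many subarcs. At distance $d$ from its directrix, a parabola has curvature at most $1/(2d)$, which is at most 1 in $Q$. The same summation therefore applies to the ordinary cells. The $f$-mass of the diagonal cell is minus the sum of their $f$-masses. ∎

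### A.3 Proof of Lemma 4.4

Fix $\theta$ and $R\ge1$, and put $u(t)=\sigma_\theta((t,t+1/R])$. For fixed $t$, the numbers $|u(t+i/R)|$, $i\in\mathbb Z$, come from disjoint intervals, and at most $6R$ of them are nonzero. The $j$ largest have sum at most $G$, so each of the others is at most $G/j$. Thus
$$\sum_i|u(t+i/R)|^2\le G^2(1+6R/j^2).$$
Integrating over $t\in[0,1/R)$ gives $\|u\|_2^2\le R^{-1}G^2(1+6R/j^2)$.

Let $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}\,d\sigma(x)$ denote the Fourier transform. For $|\tau|\le R$,
$$
|\hat u(\tau)|=|\hat\sigma(\tau\theta)|\,\Big|\frac{2\sin(\tau/(2R))}{\tau}\Big|\ge\frac{|\hat\sigma(\tau\theta)|}{2R}.
$$
Plancherel's theorem gives $\int_{-R}^R|\hat\sigma(\tau\theta)|^2d\tau\lesssim R(1+R/j^2)G^2$. In polar coordinates this yields
$$\int_{|\xi|\le R}|\hat\sigma(\xi)|^2\,d\xi\lesssim R^2(1+R/j^2)G^2.$$
Since $|\hat\psi(\xi)|\lesssim(1+|\xi|)^{-2}$,
$$
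\|\psi_m*\sigma\|_2^2\lesssim\sum_{i\ge0}2^{-4i}\int_{|\xi|\le2^im}|\hat\sigma|^2\lesssim m^2(1+m/j^2)G^2.
$$
The function $\psi_m*\sigma$ is supported in a fixed disc, so the Cauchy–Schwarz inequality finishes the proof. ∎

### A.4 Proof of Lemma 4.5

Split $h\mathbb Z^2$ into the 400 cosets of $20h\mathbb Z^2$. Fix one coset, and let $Z$ consist of its points within distance $20h$ of $Q$. The other points of the coset have $G_z=0$, so it suffices to prove $\sum_{z\in Z}G_z\le B$. Note that $|Z|\le(3+1/(20h))^2\le h^{-2}$.

Choose any nonempty comb at each $z\in Z$, and translate it by $(t,t)$ in its own coordinates. As $t\downarrow0$, the masses of its rectangles converge to their original values, by dominated convergence. For all but countably many $t$, the sides are $|f|$-null. We may thus assume that all sides are $|f|$-null and that the closure of each comb lies in the open disc of radius $3h$ about $z$.

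**Codewords.** For the comb at $z$, let $S$ be the set of endpoints of the $J_i$, and let $T$ be the set of endpoints of $I$. Put
$$C_z=(S+\{-\epsilon,\epsilon\})\times(T+\{-\epsilon,\epsilon\}),\qquad C=\bigcup_{z\in Z}C_z.$$
Here $\epsilon$ is less than half of every gap in $S$ and $T$, and small enough that $C_z$ lies within $3h$ of $z$.

All codewords lie within $23h\le\delta$ of $Q$, and $|C|\le16j/h^2\le k$. Every point of $Q$ is within $15h$ of $Z$, hence within $18h$ of $C$. By (2), $\operatorname{len}(C)\le576\pi j/h\le L$. So $C$ is admissible.

**Cells.** Let $P$ be a rectangle of the comb at $z$. Consider its right side $x_1=b$; the other sides are symmetric.

If $x_1>b$, then $x$ is strictly closer to the codeword $(b+\epsilon,c_2)$ than to a codeword $(c_1,c_2)\in P$. Hence no point outside the closure of $P$ is assigned to a codeword in $P$.

Now let $x$ be interior to $P$. It is within $6h$ of $C_z$ and at least $14h$ from all other codewords. It is also strictly closer to $(b-\epsilon,c_2)$ than to a codeword $(c_1,c_2)\in C_z$ with $c_1>b$. Hence $x$ is assigned to a codeword in $P$.

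It follows that $f(P)=\sum_{c\in C\cap P}f(V(c))$. The rectangles are disjoint, so
$$\sum_P|f(P)|\le\sum_{c\in C}|f(V(c))|\le B.$$
Taking the supremum over the combs completes the proof. ∎

### A.5 Proof of Lemma 4.6

**Two codewords.** A line meeting $Q$ is the bisector of two points within $\delta$ of $Q$, and its length in $Q$ is at most $\sqrt2\le L$. A half-plane whose boundary misses $Q$ has $f$-mass zero. After a small translation as in A.4, we conclude that every closed half-plane has $f$-mass at most $B/2$ in absolute value.

Place the origin at the center of $Q$. Lemma 4.4 with $\sigma=f$, $j=1$ and $G=B$ gives
$$\|\psi_M*f\|_1\lesssim M^{3/2}B.$$
This proves the lemma when $M\le1/h_0$ or $k\le4A^2/h_0^2$. Assume from now on that neither holds.

**Localization.** Fix $\chi\in C_c^\infty((-1,1)^2)$ whose integer translates sum to 1. In any orthonormal coordinates centered at the origin, and for all $x\in\mathbb R^2$,
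$$
\chi(x)=\int_{(-2,2)^2}\partial_1\partial_2\chi(y)\,\mathbf 1\{x\in(y_1,2]\times(y_2,2]\}\,dy. \tag{6}
$$
The $L^1$ norm of $\partial_1\partial_2\chi$ is bounded uniformly over these coordinates.

For $z\in h\mathbb Z^2$, let $f_z=\chi((\cdot-z)/h)f$. Intersecting at most $j$ disjoint strips $J_i\times\mathbb R$ with a rectangle from (6), scaled by $h$ and placed at $z$, produces a comb at $z$. Hence $\sum_i|f_z(J_i\times\mathbb R)|\lesssim G_z$ in every direction.

Suppose that $Mh\ge1$ and that $h,j$ satisfy the hypotheses of Lemma 4.5. Apply Lemma 4.4, with $m=Mh$, to the image of $f_z$ under $x\mapsto(x-z)/h$. Summing over $z$ and using $f=\sum_zf_z$ gives
$$
\|\psi_M*f\|_1\lesssim\big(Mh+(Mh)^{3/2}/j\big)B. \tag{7}
$$

**Choice of the patch size.** Put $n=k/(4A^2)$ and $H=\min\{h_0,2AL/k\}$. Then $H\asymp L/k$. Our assumption on $k$, together with $L\ge\sqrt k$, gives $H\ge n^{-1/2}$.

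If $M\le\sqrt n$, take $h=1/M\le h_0$ and $j=1$. Then $Aj/h^2\le An\le k$ and $Aj/h\le A\sqrt n\le L$. Now (7) gives $\|\psi_M*f\|_1\lesssim B$.

If $M>\sqrt n$, take
$$h=\min\{H,(M/n^2)^{1/3}\},\qquad j=\lceil nh^2\rceil.$$
Since $h\ge n^{-1/2}$, we have $Mh\ge1$ and $j\le2nh^2$. Therefore $Aj/h^2\le2An\le k$ and $Aj/h\le2AnH\le L$. The factor in (7) is at most
$$
Mh+\frac{M^{3/2}}{n\sqrt h}\le\frac{2M^{4/3}}{n^{2/3}}+\frac{M^{3/2}}{n\sqrt H}.
$$
Since $n\asymp k$ and $n\sqrt H\asymp\sqrt{kL}$, the lemma follows. ∎

### A.6 Proof of Theorem 4.7

**Every pair has a good codebook.** Choose $\phi\in C_c^\infty(\mathbb R^2)$ with integral 1 and vanishing moments of orders $1,\dots,s$. Put $\Psi(x)=x\phi(x)$. Direct differentiation gives $\partial_M\phi_M=M^{-2}\operatorname{div}\Psi_M$.

Let $g$ be 1-Lipschitz on $\mathbb R^2$ and vanish at the center of $Q$. Since $\int g\,(\phi_M*f)\,dx\to\int g\,df$ as $M\to\infty$,
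$$
\int g\,df=\int g\,(\phi*f)\,dx-\int_1^\infty\!\!\int\nabla g\cdot(\Psi_M*f)\,dx\,\frac{dM}{M^2}.
$$
By duality,
$$
W_1(\mu,\nu)\lesssim\|\phi*f\|_1+\int_1^\infty\|\Psi_M*f\|_1\,\frac{dM}{M^2}. \tag{8}
$$

We have $\|\Psi_M*f\|_1\lesssim M^{-s}$. For $s=0$ this follows from $|f|(Q)\le2$. For $s\ge1$ it follows from Taylor's formula, because the moments of $\Psi$ of order below $s$ vanish and the supports are uniformly bounded.

Fix $N\ge1$. In (8), use this bound for $M>N$, and use Lemma 4.6 for the remaining terms. This gives
$$
W_1(\mu,\nu)\lesssim\Big(1+\Big(\frac N{k^2}\Big)^{1/3}+\Big(\frac N{kL}\Big)^{1/2}\Big)B+N^{-s-1}.
$$
Since $L\le2k$, the middle term in parentheses is at most a constant times the sum of the other two. Hence
$$
W_1(\mu,\nu)\lesssim\Big(1+\sqrt{N/(kL)}\Big)B+N^{-s-1}. \tag{9}
$$
If $W_1\ge W$, take $N$ to be a large constant times $W^{-1/(s+1)}$, so that the last term can be absorbed. This proves the lower bound on $B$.

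**Some pair has no better codebook.** Put $N=(a_1/W)^{1/(s+1)}$. We need a pair with $W_1\ge W$ and $B\lesssim W\min\{1,\sqrt{kL/N}\}$.

If $N\ge kL$, use (3) with $q=\lceil k/L\rceil$. Then $q\asymp k/L$ and $q\le k\le N$. Lemma 4.3 gives $W_1\ge W$ and
$$
B\lesssim N^{-s-1}\sqrt{kL/N}. \tag{10}
$$

If $N<kL$, use (3) with both parameters equal to 1, and multiply $v$ by $W/a_1\le1$. By duality $W_1$ scales by the same factor, so $W_1\ge W$. Every histogram distance is at most $|f|(Q)\lesssim W$. ∎

### A.7 Proof of Corollary 4.8

The first assertion is (9) with $N=kL$.

For the second, use (3) with $q=\lceil k/L\rceil$ and $N=RkL$, where $R\ge1$. By (10) and Lemma 4.3, $B\lesssim R^{-1/2}W_1$. Choose $R$, depending only on $c'$ and $s$, so that $B\le c'W_1/2$. The assumed inequality then forces $\varepsilon\ge W_1/2\ge a_1(RkL)^{-s-1}/2$. ∎

### A.8 Proof of Theorem 4.9

**Examples.** Since $W_p\ge W_1$, Theorem 4.7 with $s=0$ supplies a pair with $B\lesssim\sqrt{kL}\,W^{3/2}$. For $x,y\in Q$ at distance 1, the pair $\delta_x$ and $(1-W^p)\delta_x+W^p\delta_y$ has $W_p=W$ and $B\le2W^p$.

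**Every pair has a good codebook.** For a compactly supported finite signed measure $\sigma$ of total mass zero, put $T(\sigma)=W_p(\sigma^+,\sigma^-)$, and write $\|\sigma\|_1$ for its total variation. Leaving common mass in place shows that $W_p(\alpha,\beta)\le T(\alpha-\beta)$ for positive measures of equal mass.

Let $\kappa$ be a probability measure on the disc of radius $r$ about the origin. The triangle inequality through $\kappa*\sigma^+$ and $\kappa*\sigma^-$ gives
$$
T(\sigma)\le T(\kappa*\sigma)+2r\|\sigma\|_1^{1/p}. \tag{11}
$$

Let $U_1,U_2,\dots$ be independent with a common $C_c^\infty$ density supported in the unit disc. Let $\phi\in C_c^\infty$ be the density of $\sum_{i\ge1}2^{-i}U_i$. Then $\phi_M$ is the convolution of $\phi_{2M}$ with the law of $U_1/(2M)$.

For $N$ a power of 2, apply (11) along the sequence $f,\ \phi_N*f,\ \phi_{N/2}*f,\ \dots,\ \phi_1*f$. The last measure is supported in a fixed disc, so $T(\phi_1*f)\lesssim\|\phi_1*f\|_1^{1/p}$. Therefore
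$$
W_p(\mu,\nu)\lesssim\frac1N+\sum_{M=1,2,4,\dots,N}\big(M^{-p}\|\phi_M*f\|_1\big)^{1/p}.
$$
Put $x_M=M^{3/2-p}/\sqrt{kL}$. Since $p\ge1$ and $L\le2k$, we have $M^{4/3-p}k^{-2/3}\lesssim x_M^{2/3}$. Lemma 4.6 thus gives
$$M^{-p}\|\phi_M*f\|_1\lesssim\big(M^{-p}+x_M^{2/3}+x_M\big)B.$$

If $p<3/2$, then $x_M$ increases geometrically, and $W_p\lesssim N^{-1}+((1+x_N)B)^{1/p}$. Take $N\asymp1/W$ large enough to absorb the first term. This gives
$$B\gtrsim\frac{W^p}{1+x_N}\asymp\min\{W^p,\sqrt{kL}\,W^{3/2}\}.$$

If $p>3/2$, then $x_M\le M^{3/2-p}$ decreases geometrically. Letting $N\to\infty$ gives $B\gtrsim W_p(\mu,\nu)^p\ge W^p$. ∎

## Appendix B: Limitation

The positive results are existence statements for a codebook chosen for the pair, whereas (1) applies to every codebook. We do not analyze the cost of finding it. Its codewords need not lie in the supports of the EPDs. They also occur in close pairs, and the length budget controls perturbations of the measure only, not of the codewords.

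The ring examples are EPDs of random diagrams. We do not claim that they arise by subsampling a particular point cloud. For $\mathrm{Vrep}_d$ we prove only the obstruction in Lemma 4.3. We have not settled the critical order $p=3/2$, boundary lengths of smaller order than $\sqrt k$, or unnormalized EPDs with transport to the diagonal.
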